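# Logarithmic Policy Teaching from Partial Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interested party wants an agent who plans in a Markov decision process to take prescribed actions, and can offer payments within a budget. Zhang, Parkes and Chen bounded the number of attempts logarithmically in $1/\epsilon$, where $\epsilon$ is the attainable slack, when the dynamics are known and the whole policy is visible. Under partial observations they obtained only finite convergence. We show that the true rate depends on what the payments are attached to.

With payments on states, as in their model, $(1/\epsilon)^{\Omega(|S|)}$ attempts can be necessary. With payments on actions, we give a randomized polynomial time algorithm that respects the budget in every round and sees only $\tilde O(k^2\log(H/\epsilon))$ violations over an infinite run. Here $k$ bounds the number of states that need correction and $H$ bounds the planning horizon. The algorithm knows neither the rewards nor the dynamics, and tolerates any number of private states. It sees at most one violation per round, selected by an adversary who watches the agent's entire policy. The bound is optimal up to factors logarithmic in $k$ and doubly logarithmic in $1/\epsilon$. We also give a deterministic method for adversaries who can see rejected offers.

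**Categories and Subject Descriptors:** F.2 [Theory of Computation]; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

## 1. INTRODUCTION

A firm that pays to change behavior seldom sees much of that behavior. A retailer offers a coupon for a review, but does not see the other stores a customer considers. An insurer rewards checkups, and hears only about an occasional missed appointment. Each agent plans in a large world that is mostly out of view. A payment in one place can change its decisions in another, and can also change which decisions are seen.

*Policy teaching* models such an agent by a Markov decision process (MDP). Zhang, Parkes and Chen [12] showed how to induce a target policy under a budget without knowing the agent's rewards. Each failed attempt reveals an optimal policy, which cuts a convex set of candidate rewards, and centroid cuts give logarithmic convergence. The argument needs the transition probabilities and the agent's action in every state.

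Section 6 of [12] considers the more realistic case in which some states are private and only trajectories are seen. The candidate rewards then form a nonconvex set, and the authors report that they cannot retain logarithmic convergence. Their remaining argument eliminates one small cube of rewards per attempt, which gives $(1/\epsilon)^{O(|S|)}$ attempts for a fixed discount factor.

We ask whether an agent can be taught quickly from such observations, and obtain four results.

1. **Payments on states are too weak** (Theorem 1). In the model of [12], private states force $(1/\epsilon)^{\Omega(|S|)}$ attempts. Even without private states, single trajectories force nearly $1/\epsilon$ failed rounds.
2. **Payments on actions suffice** (Theorem 2, our main result). Under the same budget, $\tilde O(k^2\log(H/\epsilon))$ failed rounds are enough. The algorithm needs no model of the agent and no assumption on how often states are visited. The bound does not depend on the total number of states or actions.
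3. **The quadratic dependence on $k$ is necessary** (Theorem 3) against adversarial observations, even with known dynamics.
4. **Convergence stays logarithmic under arbitrary observations** (Theorem 4). This result is deterministic, but its bound depends on the size of the MDP and the method is not computationally efficient.

The main algorithm uses the fact that a strictly rejected offer changes nothing in the agent's plan. If such an offer is made in randomly chosen rounds, these rounds look exactly like the others. A statistical difference, wherever it appears, shows that the offer was not strictly rejected. To turn the resulting prices into strict incentives, the algorithm begins by subsidizing the actions it does *not* want. It later exchanges each subsidy for a payment of almost the same value on the desired action, which leaves the other prices almost unchanged.

### 1.1 Related work

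The closest work is [12]. Amin, Jiang and Singh [1] study a related mistake bound problem for inverse reinforcement learning with known dynamics. Their bound is logarithmic in $1/\epsilon$ given exact occupancy measures, and $\tilde O(|S|^2/\epsilon^2)$ given trajectories.

Paying an agent its loss in $Q$-value is a known way to implement a policy; see Ben-Porat et al. [4]. Scheid et al. [10] find such payments by binary search in bandit problems. Helou [6] uses batched binary search in MDPs under an ergodicity assumption, and Rakhsha et al. [9] poison rewards in unknown MDPs in which every policy visits every state. These last two papers allow learning agents, whereas our agent best-responds. Wu et al. [11] obtain $\tilde O(\sqrt T)$ regret, under regularity assumptions, for payments that depend on the next state. To our knowledge, no earlier result gives logarithmic convergence from partial observations in a general MDP.

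Our feedback resembles that of Bei, Chen and Zhang [3], who reveal only the index of a violated constraint and prove an exponential lower bound for general linear programs. Theorem 1 is similar in spirit to the lower bound of Zhu et al. [13] for contracts with hidden actions. The batching rule in Section 4 is the ball-growing argument from graph decomposition [2]. Section 6 combines halving [7] with a balanced query obtained from Brouwer's theorem, a device used by Chen, Li and Yannakakis [5] for contraction maps.

### 1.2 Outline

Section 2 defines the problem. Section 3 treats state incentives, and Section 4 gives the algorithm for action incentives. Section 5 proves its near-optimality. Section 6 removes the one restriction placed on the observations.

## 2. POLICY TEACHING WITH PARTIAL OBSERVATIONS

The agent plans in a finite MDP $M=(S,A,R,P,\gamma)$ with $|R(s,a)|\le1$. Some states may offer only one action. The interested party knows a bound $H\ge1/(1-\gamma)$ and a slack parameter $0<\epsilon\le1$.

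Let $G$ be the set of observable states that offer a choice and have a target action, written $a_s$. The other states may be private or of no concern.

An *incentive* is a function $\Delta:S\times A\to\mathbb R_{\ge0}$. A *state incentive* does not depend on the action. As in [12], in each round the agent follows an optimal policy for $R+\Delta$. Write $V_\Delta$ and $Q_\Delta$ for the optimal value functions, $T_\Delta$ for the Bellman operator, and $\mathrm{Opt}(\Delta)$ for the list of optimal action sets at all states. For $s\in G$, let
$$\mathrm{slack}_\Delta(s)=Q_\Delta(s,a_s)-\max_{a\ne a_s}Q_\Delta(s,a).$$

The operator $T_\Delta$ is monotone, satisfies $T_\Delta(V+c)=T_\Delta V+\gamma c$ for constants $c$, and has the unique fixed point $V_\Delta$ [8]. Iterating it shows, for $c\ge0$, that
$$T_\Delta V\le V\ \Rightarrow\ V_\Delta\le V,\qquad T_\Delta V\ge V-c\ \Rightarrow\ V_\Delta\ge V-Hc.\tag{1}$$

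**Definition 1.** Before round $t$, an *observer* chooses a reporting rule $\rho_t$. It may randomize, and it knows $M$, the algorithm and the entire past. The interested party then uses fresh randomness to post $\Delta_t$, and receives
$$\rho_t(\mathrm{Opt}(\Delta_t))\in G\cup\{\bot\}.$$
A state $s$ may be reported only if an action other than $a_s$ is optimal there. A round with a report other than $\bot$ is a *violation*.

This includes the trajectories of [12] when ties are broken in a fixed order: draw the transition randomness in advance, and report the first wrong action seen. It also allows adversarial start states, tie-breaking and censoring. The only restriction is that the current incentive affects the report through the agent's optimal actions.

The interested party may post only incentives from an *admissible* set $\mathcal K$, for which it has a membership test. We need this set to be large enough for teaching to be possible.

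**Definition 2.** The *subsidy* $\sigma$ pays $\epsilon$ on each pair $(s,a)$ with $s\in G$ and $a\ne a_s$, and pays nothing elsewhere. An incentive supported on $G\times A$ is *frugal* if $V_\Delta\le V_\sigma$.

A frugal incentive satisfies $V_0\le V_\Delta\le V_0+H\epsilon$ and $-H\le Q_0\le Q_\Delta\le2H$. Since $\Delta\le Q_\Delta-Q_0$, its entries are at most $3H$.

**Definition 3.** *Policy teaching with partial observations.* Under the promise that every frugal incentive is admissible, post an admissible incentive in every round and minimize the total number of violations.

The promise follows from the feasibility condition of [12]. Let $\pi_T$ be the target policy. If the target is partial, fix a completion along which spending is measured. Let $\mathrm{cost}(\Delta)$ be the expected discounted payment along $\pi_T$ from the start distribution. The admissibility constraints of [12] are
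$$\mathrm{cost}(\Delta)\le D_{max},\qquad0\le\Delta\le\Delta_{max}.\tag{2}$$

**LEMMA 1.** *Suppose an incentive $\Delta^*$ makes $\pi_T$ optimal, with slack at least $\epsilon$ on $G$. Then $\mathrm{cost}(\Delta)\le\mathrm{cost}(\Delta^*)$ for every frugal $\Delta$. In particular, the promise holds for (2) whenever some such $\Delta^*$ is admissible and $\Delta_{max}\ge3H$.*

*Proof.* The slack condition and $\Delta^*\ge0$ give $T_\sigma V_{\Delta^*}\le V_{\Delta^*}$. By (1), $V_\Delta\le V_\sigma\le V_{\Delta^*}$. If $v$ is the unpaid value of $\pi_T$ from the start, then
$$v+\mathrm{cost}(\Delta)\le V_\Delta(\mathit{start})\le V_{\Delta^*}(\mathit{start})=v+\mathrm{cost}(\Delta^*).\qquad\square$$

The comparison incentive $\Delta^*$ may be a state incentive, and may pay in private states. A frugal incentive therefore costs no more than the optimum of the known-rewards linear program in [12].

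## 3. THE STATE INCENTIVES CASE

We first consider the model of [12] itself. Rewards and incentives depend only on the state, the dynamics are known, and admissibility is given by (2).

**THEOREM 1.** *Let $n\ge1$, $0<\epsilon<1/17$ and $\Delta_{max}\ge2$. There are families of instances with $\gamma=1/2$ and two actions, in each of which an admissible state incentive induces the target with slack $\epsilon$, such that the following hold.*

*(a) With $3n+1$ states, of which only the start is observed, every randomized algorithm has an instance on which its first $\lfloor\frac12(17\epsilon)^{-n}\rfloor$ incentives all fail, with probability at least $1/2$.*

*(b) With $3n+2$ states, all observable, and one trajectory per round, the same holds for its first $\lfloor\frac14(17\epsilon)^{-n/(n+1)}\rfloor$ rounds.*

*Proof.* (a) There is a start state $s_0$, and for each $i\le n$ there are a choice state $h_i$ and two absorbing leaves $u_i,v_i$. At $s_0$, the target action moves to a uniformly random leaf, and the other action moves to a uniformly random $h_i$. At $h_i$, the target action moves to $u_i$ and the other moves to $v_i$. Draw $\theta$ uniformly from $[-1,1]^n$, and set
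$$R(s_0)=0,\quad R(h_i)=1-3\epsilon,\quad R(u_i)=\theta_i/2,\quad R(v_i)=-\theta_i/2,\quad D_{max}=1.$$

Let $\bar\Delta$ be the average incentive on the leaves, and let $z_i=\theta_i+\Delta(u_i)-\Delta(v_i)$. The cost is $\Delta(s_0)+\bar\Delta$, and the slack at $h_i$ is $z_i$. A leaf is worth twice its reward including incentives, so
$$\mathrm{slack}_\Delta(s_0)=\frac12\Big[\bar\Delta-1+3\epsilon-\frac1n\sum_i\Delta(h_i)-\frac1{2n}\sum_i|z_i|\Big].\tag{3}$$

Take $\Delta(u_i)=1+(\epsilon-\theta_i)/2$ and $\Delta(v_i)=1-(\epsilon-\theta_i)/2$, with no other payments. This incentive is admissible. It gives slack $\epsilon$ at each $h_i$ and $5\epsilon/4$ at $s_0$.

Every admissible incentive has $\bar\Delta\le1$. By (3), it can succeed at $s_0$ only if $\|z\|_1\le6\epsilon n$. An $\ell_1$ ball of this radius has volume $(12\epsilon n)^n/n!\le(12e\epsilon)^n$. A fixed incentive therefore succeeds with probability at most $(17\epsilon)^n$ over $\theta$.

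Until the first success, all observations are identical. Once the algorithm's coins are fixed, it follows a fixed list of incentives until then. A union bound and averaging over $\theta$ prove (a).

(b) Let $p=(17\epsilon)^{n/(n+1)}$. Use the same construction with $\epsilon/p$ in place of $\epsilon$. At $s_0$, each action now behaves as before with probability $p$, and otherwise moves to a new absorbing state of reward zero. Set $D_{max}=p$.

Admissibility still implies $\bar\Delta\le1$, and the slack at $s_0$ is multiplied by $p$. The instance is thus feasible with slack $\epsilon$, and a fixed incentive succeeds at $s_0$ with probability at most $(17\epsilon/p)^n=p$.

Consider the list of incentives posted when every trajectory takes the wrong action and enters the new state. The probability that any of the first $T$ trajectories is different is at most $2pT$. $\square$

Thus no better elicitation strategy can restore logarithmic convergence for state incentives. From now on, incentives may depend on the action.

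## 4. THE ACTION INCENTIVES CASE

Call $s\in G$ *contested* if $\mathrm{slack}_0(s)\le H\epsilon$, so that the unpaid agent does not already prefer the target by a clear margin. Let $k\ge1$ be a known bound on the number of contested states. One can always take $k=|G|$. For an error probability $0<\beta\le1/2$, define
$$J=\lceil\log_2k\rceil,\qquad\tau_j=\epsilon\,(2kH)^{j-J-1}\quad(j\ge0),$$
$$L=\lceil\log_2(1000H^3/\tau_0)\rceil,\qquad m=\lceil\log_2(2kL/\beta)\rceil.$$
Then $L=O(\log(1/\epsilon)+\log(2k)\log(2kH))$.

**THEOREM 2.** *Consider any MDP satisfying the promise of Definition 3, and any observer. Algorithm 1 below posts only admissible incentives and incurs at most*
$$8k^2mL=\tilde O\big(k^2\log(H/\epsilon)\log(1/\beta)\big)$$
*violations in total. With probability at least $1-\beta$, it continues forever without returning FAILURE. Each round takes time polynomial in $|G|$, $k$, $L$, $m$ and the length of the input, with membership tests counted as single steps.*

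Taking $\beta=1/2$ and restarting upon FAILURE gives an algorithm that never stops, with at most $16k^2mL$ violations in expectation.

### 4.1 Probes and exchanges

The algorithm maintains a *baseline* incentive $B$. The *price* of $s\in G$ is
$$x_s=V_B(s)-Q_B(s,a_s)=\max\{0,-\mathrm{slack}_B(s)\}.$$
The *probe* $B[s,y]$ adds $y\ge0$ to the payment on $(s,a_s)$.

**LEMMA 2.** *(a) If $y\le x_s$, then $V_{B[s,y]}=V_B$. If $y<x_s$, then also $\mathrm{Opt}(B[s,y])=\mathrm{Opt}(B)$.*

*(b) If an action other than $a_s$ is optimal at $s$ under $B[s,y]$, then $y\le x_s$.*

*Proof.* If $y\le x_s$, then $V_B$ still solves the Bellman equation. Only the $Q$-value of $(s,a_s)$ changes, and it remains strictly suboptimal when $y<x_s$.

In (b), removing the extra payment does not change the maximum in the Bellman equation at $s$. Hence $V_{B[s,y]}$ is a fixed point of $T_B$, and equals $V_B$. It follows that $Q_B(s,a_s)+y\le V_B(s)$. $\square$

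Paying exactly the price leaves a tie. Paying more can shift other prices by up to $H$ times the excess, and can undo earlier work. The subsidy lets us create slack while hardly changing any value.

**LEMMA 3.** *Let $C\subseteq G$ be a set of states on which $B$ agrees with $\sigma$. Obtain $B'$ by removing the subsidy at each $s\in C$ and paying $b_s\ge0$ on $a_s$, where $x_s-\tau\le b_s\le x_s$. Then:*

*(a) $V_B-H\tau\le V_{B'}\le V_B$.*

*(b) Every state in $C$ has slack at least $\epsilon-H\tau$ under $B'$.*

*(c) The slack and price of every other state in $G$ change by at most $H\tau$.*

*Proof.* Outside $C$, $T_{B'}V_B$ equals $V_B$. At $s\in C$, the target action contributes $V_B(s)-x_s+b_s\in[V_B(s)-\tau,V_B(s)]$, and every other action contributes at most $V_B(s)-\epsilon$. Thus $V_B-\tau\le T_{B'}V_B\le V_B$, and (1) gives (a).

For $s\in C$, part (a) and $1+\gamma H\le H$ give $Q_{B'}(s,a_s)\ge V_B(s)-H\tau$. Every other action has $Q_{B'}(s,a)\le V_B(s)-\epsilon$. This proves (b).

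Outside $C$, every $Q$-value falls by an amount in $[0,H\tau]$, which proves (c). $\square$

### 4.2 The elicitation algorithm

A state of $G$ is initially *dormant*. It becomes *open* when it is first reported under the baseline. It becomes *settled* when its subsidy is exchanged as in Lemma 3.

Each open state $s$ has a current *test*. A test begins with an interval $[l_s,u_s]$ and uses the fixed offer $y_s=(l_s+u_s)/2$. It keeps four quantities, all initially zero:

- $d_s$ bounds the movement of the price since the test began.
- $n_s$ counts baseline rounds in which $s$ is reported.
- $g_s$ counts all baseline rounds with a violation.
- $f_s$ counts violations in rounds that probe $s$.

The *width* of $s$ is $u_s-l_s+2d_s$, the length of the interval $[l_s-d_s,u_s+d_s]$ that should contain its price. A test continues, with its counters intact, when other states are settled.

**Algorithm 1: Elicitation by random probes**

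**Require:** $G$, the target actions, $k,H,\epsilon,\beta$, and a membership test for $\mathcal K$.

Set $B=\sigma$ and repeat:

1. While some open $s$ has $B[s,y_s]\notin\mathcal K$, call Verdict($s$, high).
2. If $B\notin\mathcal K$, return FAILURE.
3. Choose uniformly among the baseline and the probes $B[s,y_s]$ of the open states. Post the choice and receive a report $r$.
4. If the baseline was chosen and $r\ne\bot$, increment $g_s$ for every open $s$, and then do one of the following.
   - If $r$ is settled, return FAILURE.
   - If $r$ is dormant, open it with the interval $[0,3H]$. Return FAILURE instead if $k$ states have already been opened.
   - If $r$ was already open, increment $n_r$. If $n_r=m$, call Verdict($r$, high).
5. If the probe of $s$ was chosen and $r\ne\bot$, increment $f_s$.
   - If $r=s$, call Verdict($s$, low).
   - Otherwise, if $f_s\ge2g_s+2m$, call Verdict($s$, high).

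**Verdict($s$, ·).** Begin a new test of $s$. Its interval is $[y_s,\,u_s+d_s]$ after a low verdict, and $[\max\{0,l_s-d_s\},\,y_s+d_s]$ after a high verdict. If the new width is at most $\tau_0$, call Settle.

**Settle.** Let $C_j$ be the set of open states of width at most $\tau_j$. Take the least $j\ge0$ with $|C_{j+1}|\le2|C_j|$. Settle each $s\in C_j$ by removing its subsidy and paying $\max\{0,l_s-d_s\}$ on $a_s$. Add $H\tau_j$ to $d_s$ for every state that remains open.

When Settle is called, $C_0$ is nonempty. If the chosen $j$ exceeded $J$, we would have $|C_{J+1}|>2^{J+1}>k$, which is impossible. Hence there are at most $k$ calls, and each has
$$H\tau_j\le H\tau_J=\epsilon/(2k).\tag{4}$$

### 4.3 Convergence

The first two lemmas below hold whether or not the verdicts are correct. The first shows the purpose of settling in batches: a batch substantially widens no more intervals than it removes.

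**LEMMA 4.** *At most $kL$ tests are begun.*

*Proof.* Consider a call to Settle with index $j$. At most $|C_j|$ states lie in $C_{j+1}\setminus C_j$. Their widths exceed $\tau_j$, so each grows by a factor of at most $1+2H\le3H$. Every other remaining open state has width above $\tau_{j+1}=2kH\tau_j$, and grows by a factor of at most $1+1/k$. Over all calls and all states, the product of these factors is at most
$$(3H)^k(1+1/k)^{k^2}\le(9H)^k.\tag{5}$$

Suppose a test of $s$ begins with width $w$ and reaches its verdict with width $\Gamma w=w+2d_s$. The next test begins with a width $w'$ satisfying
$$w/2\le w'\le w/2+2d_s=(\Gamma-\tfrac12)w\le\Gamma^2w/2.$$
A test that reaches a verdict began with $w>\tau_0$, since otherwise its state would have been settled at once. Thus $w'>\tau_0/2$ always.

The initial width is $3H$. The number of verdicts on $s$ is therefore at most $\log_2(6H/\tau_0)+2\sum\log_2\Gamma$, where the sum is over its completed tests. Summing over the at most $k$ opened states and using (5), the number of tests is at most
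$$k+k\log_2(6H/\tau_0)+2k\log_2(9H)=k\log_2(972H^3/\tau_0)\le kL.\qquad\square$$

**LEMMA 5.** *There are at most $8k^2mL$ violations.*

*Proof.* A baseline violation opens a state, increments some $n_s$, or ends the algorithm. Their number $F$ is therefore at most $k+mkL+1\le2mkL$.

Every test has $f_s\le2g_s+2m$, and the counters $g_s$ of the successive tests of one state sum to at most $F$. Probes therefore cause at most $2kF+2mkL$ violations. The total is at most $(4k+4)mkL\le8k^2mL$. $\square$

Call a test of $s$ *misled* if it receives a high verdict in step 4 or 5 although $y_s<x_s$ in every one of its rounds. Here $x_s$ is the price under the baseline of the round in question.

**LEMMA 6.** *With probability at least $1-\beta$, no test is misled.*

*Proof.* Condition on the history when a test of $s$ begins. Follow the test until it ends, or until just before its first round with $y_s\ge x_s$. Define
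$$X=2^{n_s}\cdot\mathbf 1[\text{the test has not received a low verdict}],\qquad Y=(3/2)^{f_s-2g_s}.$$

In a round, condition on the past and on the observer's rule. The baseline and the probe of $s$ are equally likely. By Lemma 2(a), they produce the same report $r$. Other choices change neither $X$ nor $Y$.

If $r=s$, the baseline doubles $X$ and the probe sets it to zero. Otherwise neither changes $X$. If $r\ne\bot$, the baseline multiplies $Y$ by $4/9$ and the probe multiplies it by $3/2$, and these factors average less than one. Otherwise neither changes $Y$.

Both stopped processes are thus nonnegative supermartingales starting at one. By Ville's inequality, such a process ever reaches $c$ with probability at most $1/c$. A misled test has $X\ge2^m$ or $Y\ge(9/4)^m$, so its probability is at most $2^{1-m}$.

Number the tests in the order in which they begin. By Lemma 4, a union bound gives total probability at most $kL\,2^{1-m}\le\beta$. $\square$

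*Proof of Theorem 2.* Steps 1 and 2 ensure admissibility, and Lemma 5 bounds the violations. Suppose that no test is misled. We prove three invariants by induction over the operations of the algorithm:

(i) The baseline is frugal.

(ii) Each open $s$ has $x_s\in[l_s-d_s,u_s+d_s]$, and the total movement of its price during its current test is at most $d_s$.

(iii) After $c$ calls to Settle, every settled state has slack at least $\epsilon-c\epsilon/(2k)$.

They hold initially. Opening a state preserves (ii), because prices under a frugal baseline lie in $[0,3H]$. A low verdict preserves (ii) by Lemma 2(b).

Consider a high verdict in step 1. If $y_s\le x_s$, the probe would be frugal by Lemma 2(a), and hence admissible. Thus $x_s<y_s$. For a high verdict in step 4 or 5, the price was at most $y_s$ in some round of the test, so it is now at most $y_s+d_s$. Both kinds of high verdict preserve (ii).

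In a call to Settle, (ii) shows that each new payment lies in $[x_s-\tau_j,x_s]$. Lemma 3 and (4) then preserve all three invariants.

It remains to exclude FAILURE. The baseline is admissible by (i). By (iii), settled states have slack at least $\epsilon/2$, so they cannot be reported under the baseline. At a dormant state $s$, (i) gives
$$Q_B(s,a_s)\ge Q_0(s,a_s),\qquad Q_B(s,a)\le Q_0(s,a)+\epsilon+\gamma H\epsilon\le Q_0(s,a)+H\epsilon.$$
A dormant state reported under the baseline is therefore contested, and there are at most $k$ contested states. By Lemma 6, FAILURE has probability at most $\beta$.

Finally, the whole run has at most $kL$ verdicts and $k$ settlements. They use only additions, subtractions, comparisons and halvings, starting from $3H$, the $\tau_j$ and the $H\tau_j$. For rational inputs all numbers have polynomial length, which gives the time bound. $\square$

*Remark (adjustments).* Convergence under partial observations is measured in [12] by the number of changes to the incentive. In that trajectory model, with a fixed tie-breaking order, one can hold each choice in step 3 until a violation is seen. The whole stretch is then a single round of Definition 1, with report $\bot$ if it never ends. Theorem 2 therefore also bounds the number of changes.

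*Remark (unknown costs).* An interested party who cannot evaluate costs can let $\mathcal K$ contain all incentives. With probability $1-\beta$, every baseline is still frugal and so meets the cost bound of Lemma 1. If the party notices when a probe is collected, it can issue a high verdict at once, which is correct by Lemma 2(a). Probes are then collected in at most $kL$ rounds.

## 5. A NEARLY MATCHING LOWER BOUND

Algorithm 1 may spend about $k$ violations to learn one bit of one price. An observer can force this cost.

**THEOREM 3.** *Let $k\ge4$ and $0<\epsilon\le(2k)^{-8}$. There are an observer and a family of instances satisfying the promise, with $|G|=k$, $H=1/\epsilon$ and common known dynamics, with the following property. Every algorithm that posts admissible incentives and returns FAILURE with probability at most $1/4$ has an instance on which it incurs more than $k^2\ln(1/\epsilon)/42$ violations, with probability at least $1/2$.*

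*Proof.* The states are $G=\{1,\dots,k\}$ and a sink of reward zero, and $\gamma=1-\epsilon$. At $s\in G$, the target action has reward $-\theta_s$ and moves to the sink. For each $j\in G$, another action has reward zero and moves to $j$. The start is uniform on $G$, the budget is $2$, and there is no cap. Draw $\theta$ uniformly from $[0,1]^k$.

Paying $1+\theta_s$ on each target action is admissible and gives slack $\epsilon$. Lemma 1 therefore gives the promise.

Under any admissible incentive, $z_s=Q_\Delta(s,a_s)$ is at most $2k$. If the target action is optimal at both $s$ and $j$, then $z_s\ge\gamma z_j$ and $z_j\ge\gamma z_s$. Hence
$$|\Delta(s,a_s)-\Delta(j,a_j)-(\theta_s-\theta_j)|=|z_s-z_j|\le2k\epsilon.\tag{6}$$

The observer keeps a set $U$, initially $G$. If the target is uniquely optimal at two or more states of $U$, it removes the first two of them and reports $\bot$. Call this a *collision*. Otherwise it reports a uniformly random state of $U$ at which the target is not uniquely optimal. After $q=\lfloor k/4\rfloor$ collisions it stops reporting.

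Let $T=\lfloor kq\ln(1/\epsilon)/6\rfloor$. We bound the probability that the $q$th collision occurs after at most $T$ violations. Fix the algorithm's coins, and consider transcripts that list the reports and removed pairs up to that collision. A transcript determines all the incentives posted.

There are $\binom{T+q}{q}$ ways to place the collisions, and at most $(k^2/2)^q$ choices of pairs. These determine $|U|$ in each round. The number of report sequences is then at most $\prod|U|$, where the product is over violations.

Given $\theta$, a transcript has probability at most $\prod(|U|-1)^{-1}$. It is possible only if $\theta$ satisfies (6) on $q$ disjoint pairs, an event of probability at most $(4k\epsilon)^q$. Since $|U|-1\ge k/2$ in these rounds, the total probability is at most
$$\binom{T+q}{q}(2k^3\epsilon)^q(1+2/k)^T.$$
The binomial theorem gives $\binom{T+q}{q}\le(k+1)^q(1+1/k)^T$. The probability is therefore at most
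$$(4k^4\epsilon)^q e^{3T/k}\le(4k^4\sqrt\epsilon)^q\le1/4.$$

Every round up to the $q$th collision is a collision or a violation. Allowing for FAILURE, there are more than $T$ violations with probability at least $1/2$. Since $q\ge k/7$, averaging over $\theta$ finishes the proof. $\square$

On these instances, with constant $\beta$, Theorems 2 and 3 differ by a factor of $O(\log k\cdot\log(k\log(1/\epsilon)))$.

## 6. HANDLING ARBITRARY OBSERVERS

Suppose now that the observer sees $\Delta_t$ and may then report any $s\in G$ with $\mathrm{slack}_{\Delta_t}(s)\le0$. This covers every form of tie-breaking, including forms that depend on rejected offers. Lemma 6 no longer applies, but logarithmic convergence is still possible.

**THEOREM 4.** *Suppose $S$, $A$ and $\mathcal K$ are known and the promise holds. Against an arbitrary observer, there is a deterministic strategy that posts only admissible incentives and incurs*
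$$O\big(|G|\,|S|^2|A|\log(2|S|H/\epsilon)\big)$$
*violations. If the dynamics are known and the agent's own rewards depend only on the state, the bound is $O(|G|\,|S|\log(2H/\epsilon))$.*

*Proof.* We use incentives that pay $y_s\in[0,4H]$ on each target action and nothing else. All values then have magnitude at most $5H^2$.

Suppose two MDPs have rewards within $\eta$ of each other, and rows $\gamma P(s,a,\cdot)$ within $\eta$ in $\ell_1$. Subtracting their Bellman equations shows that their $Q$-values differ by at most $H(\eta+5H^2\eta)\le6H^3\eta$. For $\eta=\epsilon/(24H^3)$, their slacks differ by at most $\epsilon/2$ under every $y$.

Partition the possible MDPs by a grid of mesh $\eta$ on rewards and $\eta/|S|$ on the entries of $\gamma P$. From each cell containing an MDP that satisfies the promise, choose one such MDP. Let $\Theta$ be the resulting set of candidates. In the two cases of the theorem, $\ln|\Theta|$ is $O(|S|^2|A|\log(2|S|H/\epsilon))$ and $O(|S|\log(2H/\epsilon))$ respectively.

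Let $\psi(z)$ be zero for $z\le\epsilon/2$, one for $z\ge\epsilon$, and linear in between. Let $p_s(y)$ be the average of $\psi(\mathrm{slack}_y(s))$ over the surviving candidates, and put $\alpha=1/(2|G|)$. Consider the continuous map that replaces each $y_s$ by $y_s+\alpha-p_s(y)$, truncated to $[0,4H]$. By Brouwer's theorem it has a fixed point $y$, at which
$$y_s>0\ \Rightarrow\ p_s(y)\le\alpha,\qquad y_s<4H\ \Rightarrow\ p_s(y)\ge\alpha.\tag{7}$$

The first implication gives $\sum_{s:y_s>0}p_s(y)\le1/2$. Hence one surviving candidate has slack below $\epsilon$ at *every* state with $y_s>0$. In that candidate, each such state satisfies
$$V_y(s)\le\epsilon+\max_{a\ne a_s}Q_y(s,a)\le(T_\sigma V_y)(s).$$
At unpaid states, $V_y\le T_\sigma V_y$ holds as well. By (1), $y$ is frugal for this candidate. It is therefore admissible, and its entries are at most $3H$. By (7), $p_s(y)\ge\alpha$ for every $s\in G$.

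Post $y$ until a state $s$ is reported. Then discard every candidate with $\mathrm{slack}_y(s)>\epsilon/2$, and repeat. Each violation removes at least an $\alpha$ fraction of the candidates. The representative of the true MDP survives, because the true slack at $s$ is at most zero. There are thus at most $2|G|\ln|\Theta|$ violations. $\square$

The fixed point takes the place of the centroid in [12], and requires no convexity. Every possible report removes many candidates, while one candidate certifies that the offer is affordable.

## 7. CONCLUSIONS

Under partial observations, teaching with state incentives can take exponentially many attempts. With action incentives and the same budget, the number of violations is nearly quadratic in the number of corrections and nearly logarithmic in the horizon and accuracy, however large the agent's private world may be.

Three questions remain open. Theorem 3 uses an adversarial observer and a long horizon, so ordinary trajectories may permit a better dependence on $k$. For the observers of Section 6, we do not know whether one can achieve polynomial time or independence from the number of private states. Finally, for a partial target our cost guarantee is relative to a fixed completion, and does not search for the cheapest completion.

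## 8. REFERENCES

[1] K. Amin, N. Jiang, and S. Singh. Repeated inverse reinforcement learning. In *NeurIPS*, 2017. arXiv:1705.05427.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4):804–823, 1985.

[3] X. Bei, N. Chen, and S. Zhang. Solving linear programming with constraints unknown. In *ICALP*, 2015. arXiv:1304.1247.

[4] O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler. Principal-agent reward shaping in MDPs. In *AAAI*, 2024. arXiv:2401.00298.

[5] X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *STOC*, 2024.

[6] N. Helou. Microeconomic foundations of multi-agent learning. arXiv:2601.03451, 2026.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[8] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

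[9] A. Rakhsha, X. Zhang, X. Zhu, and A. Singla. Reward poisoning in reinforcement learning: Attacks against unknown learners in unknown environments. arXiv:2102.08492, 2021.

[10] A. Scheid, D. Tiapkin, E. Boursier, A. Capitaine, E. M. El Mhamdi, E. Moulines, M. I. Jordan, and A. Durmus. Incentivized learning in principal-agent bandit games. In *ICML*, 2024. arXiv:2403.03811.

[11] J. Wu, S. Chen, M. Wang, H. Wang, and H. Xu. Contractual reinforcement learning: Pulling arms with invisible hands. arXiv:2407.01458, 2024.

[12] H. Zhang, D. C. Parkes, and Y. Chen. Policy teaching through reward function learning. In *ACM EC*, 2009.

[13] B. Zhu, S. Bates, Z. Yang, Y. Wang, J. Jiao, and M. I. Jordan. The sample complexity of online contract design. In *ACM EC*, 2023.
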